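# Offline Average Reward RL When Only the Comparator Is Bellman Closed: Sample Efficiency and Hardness under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization in unichain average reward MDPs where the q-function of every policy is linear in known features. The pessimistic actor-critic of Powell et al. needs data coverage for a single comparator policy, but Bellman closedness for all softmax policies. We determine what happens when closedness is also required only of the comparator.

Polynomially many samples still suffice. This holds under feature coverage for comparators close to softmax policies, and under concentrability with i.i.d. data for arbitrary comparators. Computationally, the two coverage conditions differ. If learning parity with noise (LPN) is hard, then no polynomial-time algorithm reaches a small constant accuracy under constant feature coverage. This remains true for i.i.d. data that cover every feature direction, and for one trajectory of a known policy. Under concentrability, we give an actor-critic whose time and sample size are polynomial for every fixed accuracy and norm bound. Under LPN, no algorithm is polynomial in these two parameters as well.

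## 1 Introduction

Offline reinforcement learning (RL) with function approximation rests on three kinds of assumptions. *Realizability* says that the function class contains the value functions. *Coverage* says that the data are informative about the policy we want to match. *Bellman closedness* says that the class is preserved by Bellman operators. The first two alone do not allow sample efficient learning [Wang et al., 2021, Foster et al., 2022].

Pessimism has reduced coverage from a condition on all policies to a condition on one. Closedness has not followed. The efficient actor-critic methods of Zanette et al. [2021] for episodic MDPs and Powell et al. [2025] for average reward MDPs pay for the worst closedness error among all softmax policies.

Information-theoretic analyses such as that of Xie et al. [2021] suggest that much less is needed, but they search over the whole policy class. Powell et al. ask for efficient learning under minimal assumptions. This leads to the following question.

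> *Is offline RL with linear value functions tractable when both coverage and closedness are assumed only for the comparator?*

We answer it for the two standard notions of coverage. Below, $\alpha$ is the accuracy and $L$ bounds the norms of the parameters. Every entry assumes a unichain MDP, linear q-functions for all policies, and a closed comparator. The negative entries assume that LPN is hard.

| Coverage of the comparator | Polynomial sample size | Polynomial time for fixed $L/\alpha$ | Time also polynomial in $L/\alpha$ |
|---|---|---|---|
| Feature coverage, near-softmax comparator | Yes (Theorem 5.1) | No (Theorem 5.2) | No |
| Concentrability, i.i.d. data, any comparator | Yes (Theorem 5.1) | Yes (Theorem 5.3) | No (Theorem 5.4) |

The first lower bound is quantitatively tight. With feature coverage $C$ and all-policy closedness error $\varepsilon$, the algorithm of Powell et al. has an error floor of $O(C\varepsilon)$. On our instances, exhaustive search has no floor, while under LPN every polynomial-time algorithm has a floor of $\Omega(C\varepsilon)$.

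### 1.1 Additional Related Work

Tkachuk et al. [2024] remove closedness in episodic MDPs by using trajectory data and concentrability for all policies. Zheng [2026] achieves this in polynomial time. Completeness under the Bellman optimality operator also permits efficient learning, both offline [Golowich and Moitra, 2024] and online [Fan, 2026].

In online RL, computational-statistical gaps are known when only the optimal value functions are linear [Kane et al., 2022]. Golowich et al. [2024] use LPN to separate exploration from regression. To our knowledge, no such gap has been published for offline RL with linear q-functions for all policies.

Our constructions use several earlier ideas:

- States whose actions all have equal value can break linearity of the dynamics [Weisz et al., 2023].
- A covered feature direction can have an uninformative Bellman equation [Wang et al., 2021, Amortila et al., 2020].
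- A random subset of a large state space cannot be detected from few samples [Foster et al., 2022].
- A hypothesis class that can decrypt is hard to learn [Klivans and Sherstov, 2009].

## 2 Notation

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_M=\sqrt{x^\top Mx}$. For a stationary policy $\pi$, we write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The distance between two policies is $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. For $k,z\in\{0,1\}^n$, the product $k\cdot z$ is taken over the integers, and $\chi_k(z)=(-1)^{k\cdot z}$.

## 3 Preliminaries

### 3.1 Average Reward MDPs

The MDP has a finite but arbitrarily large state space, $A\ge2$ actions, a transition kernel $P$, and rewards $r(s,a)\in[0,1]$. We assume throughout that it is unichain. Each policy $\pi$ then has a unique stationary state-action distribution $\nu^\pi$ and an average reward $J^\pi=\mathbb E_{\nu^\pi}[r]$. Its Bellman operator is
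$$T^\pi f(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}[f(s',\pi)].$$

### 3.2 Function Approximation

We are given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$, and radii $B\ge1$ and $L\ge3B$. Write $q_w=\phi^\top w$ and define the Bellman residual
$$\Delta^\pi_{w,J}=q_w+J-T^\pi q_w .$$

**Assumption 3.1.** *For every stationary policy $\pi$ there is $w^\pi$ with $\|w^\pi\|\le B$ and $\Delta^\pi_{w^\pi,J^\pi}=0$.*

**Definition 3.2.** *The closedness error of $\pi$ is*
$$\varepsilon_\pi=\sup_{\|w\|\le B,\ J\in[0,1]}\ \min_{\|v\|\le L}\|\Delta^\pi_{w,J}-q_v\|_\infty .$$
*We call $\pi$ closed if $\varepsilon_\pi=0$.*

Appendix A explains why we use two radii.

### 3.3 Offline RL

The data are $N\ge\log A$ tuples $(s_i,a_i,r_i,s_i')$. Here $r_i=r(s_i,a_i)$, and $s'_i\sim P(\cdot|s_i,a_i)$ conditionally on $(s_i,a_i)$ and the past. Let
$$\phi_i=\phi(s_i,a_i),\qquad \hat\Lambda_N=\frac1N\Big(I+\sum_i\phi_i\phi_i^\top\Big).$$
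The *feature coverage ratio* of $\pi$ is $\hat C_\pi=\|\mathbb E_{\nu^\pi}\phi\|_{\hat\Lambda_N^{-1}}$. When the tuples are i.i.d. with $(s_i,a_i)\sim\mu$, its *concentrability* is $C_\pi=\|\nu^\pi/\mu\|_\infty$.

We use the softmax policies $\pi_\theta(a|s)\propto e^{\phi(s,a)^\top\theta}$. Put $\Pi=\{\pi_\theta:\|\theta\|\le N\}$ and $\varepsilon_\Pi=\sup_{\pi\in\Pi}\varepsilon_\pi$.

### 3.4 Computation

A *time-$t$ learner* is a randomized algorithm that may evaluate $\phi$ and request samples, and that runs in time $t$. It outputs any stationary policy, or mixture of such policies, whose actions can be sampled in time $t$.

The oracle $\mathrm{LPN}_k$ returns pairs $(z,b)$, where $z\in\{0,1\}^n$ is uniform and $b\in\{\pm1\}$ equals $\chi_k(z)$ with probability $3/4$. The uniform oracle returns independent uniform $z$ and $b$. An algorithm *breaks LPN* if, for uniform $k$ and all large $n$, it distinguishes these oracles with advantage at least $1/5$.

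It is a standard assumption that no polynomial-time algorithm breaks LPN [Blum et al., 1993]. The best known running time is $2^{O(n/\log n)}$ [Blum et al., 2003].

## 4 Algorithm Details

Fix $\delta\in(0,1)$ and set
$$\iota=d\log(3N^2/\delta),\qquad \beta=35B\sqrt{\iota/N},\qquad \rho=2B\sqrt{(\log A)/N}.$$

### 4.1 Pessimistic Policy Evaluation

The sampled residual of a policy $\pi$ is $\hat\Delta_i=\phi_i^\top w+J-r_i-q_w(s_i',\pi)$. Given a class $\mathcal G$ of test functions, the critic solves the convex program
$$\min_{\|w\|\le B,\ J\in[0,1]}J\qquad\text{s.t.}\qquad \sup_{g\in\mathcal G}\Big|\frac1N\sum_ig(\phi_i)\hat\Delta_i\Big|\le\beta. \tag{1}$$
It returns $(0,0)$ if the program is infeasible. We use three classes of tests.

- **Linear tests** are $g(x)=x^\top v$ with $\|v\|_{\hat\Lambda_N}\le1$. Up to a ridge term, this gives the critic of Powell et al.
- **Halfspace tests** are $g(x)=\mathbf 1\{x^\top v+c<0\}$. They have at most $(N+1)^{d+1}$ distinct patterns on the data.
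- **Degree-$m$ tests** are $g(x)=\langle\Gamma,((1,x)/\sqrt2)^{\otimes m}\rangle$ with $\|\Gamma\|\le1$.

For degree-$m$ tests, the constraint in (1) is the single convex quadratic inequality
$$\sum_{i,j}\hat\Delta_i\hat\Delta_j\Big(\frac{1+\phi_i^\top\phi_j}{2}\Big)^m\le N^2\beta^2 .$$
Like Powell et al., we treat such programs as solvable exactly in polynomial time. A solver tolerance only adds to $\beta$ and to the final error.

### 4.2 Policy Update

The actor uses exponential weights.

> **Algorithm 1** Actor-critic with test class $\mathcal G$
>
> 1. Set $\theta_1=0$ and $\eta=\sqrt{(\log A)/(B^2N)}$.
> 2. For $k=1,\dots,N$, let $(w_k,J_k)$ solve (1) for $\pi_k=\pi_{\theta_k}$, and set $\theta_{k+1}=\theta_k+\eta w_k$.
> 3. Output the policy $\pi_k$ with the largest $J_k$.

All iterates lie in $\Pi$, since $\eta NB\le N$.

We also consider *exhaustive search*. It solves (1) with linear tests for every $\theta$ in a $1/N$-net of the ball of radius $N$. It outputs the policy with the largest optimal value.

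## 5 Main Results

Part (i) of the first theorem is the guarantee of Powell et al., restated for Definition 3.2. Parts (ii) and (iii) involve only the comparator's closedness error, but their algorithms take time $N^{O(d)}$.

**Theorem 5.1 (Sample efficiency).** *Under Assumption 3.1, each of the following holds with probability at least $1-\delta$.*

*(i) Algorithm 1 with linear tests satisfies, for every policy $\pi$,*
$$J^\pi-J^{\pi_{\rm out}}\le26L\hat C_\pi\sqrt{\iota/N}+\rho+(\hat C_\pi+1)\,\varepsilon_\Pi .$$

*(ii) Exhaustive search satisfies, for every $\pi$ within distance $1/N$ of $\Pi$,*
$$J^\pi-J^{\pi_{\rm out}}\le26L\hat C_\pi\sqrt{\iota/N}+(\hat C_\pi+1)\,\varepsilon_\pi .$$

*(iii) For i.i.d. data, Algorithm 1 with halfspace tests satisfies, for every policy $\pi$,*
$$J^\pi-J^{\pi_{\rm out}}\le70BC_\pi\sqrt{\iota/N}+\rho+2\varepsilon_\pi .$$

Our main result is that, under LPN, no efficient algorithm can match (ii).

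**Theorem 5.2 (Hardness under feature coverage).** *Fix rationals $\varepsilon\in(0,1/9]$ and $C\in[1,1/\varepsilon]$. For each $n\ge8$ there is a family of MDPs with $d=n+8$, $A=n+1$, and known features and rewards. They satisfy Assumption 3.1, and $B,L$ are absolute constants. There are two data sources:*

1. *i.i.d. samples from a known distribution $\mu$ with $\mathbb E_\mu[\phi\phi^\top]\succeq\Omega(\varepsilon^2n^{-6})I$;*
2. *a single trajectory of a known policy.*

*For each MDP and each source, the following hold.*

*(a) Some optimal policy $\pi^*$ is closed. It is within $1/N$ of $\Pi$ once $N\ge\mathrm{poly}(n/\varepsilon)$, and $\hat C_{\pi^*}=O(C)$ with probability $1-O(e^{-\Omega(N)})$.*

*(b) Every policy has $\varepsilon_\pi\le32\varepsilon$. This error is zero if the sup norm in Definition 3.2 is restricted to pairs that can occur as $(s_i,a_i)$.*

*Suppose a time-$t$ learner, with $t\le2^{n/3}$, uses either source and has expected suboptimality at most $C\varepsilon/24$ on every MDP in the family. Then LPN can be broken in time $t\cdot\mathrm{poly}(n)$.*

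For example, take $\varepsilon=1/9$ and $C=9$. Exhaustive search reaches accuracy $\alpha$ from $\mathrm{poly}(d,1/\alpha)$ samples, whereas reaching accuracy $1/24$ in polynomial time would break LPN. For general $\varepsilon$ and $C$, the lower bound matches the last term of Theorem 5.1(i) up to an absolute constant.

Under concentrability, every fixed accuracy is attainable efficiently.

**Theorem 5.3 (Approximation scheme).** *Suppose Assumption 3.1 holds and the data are i.i.d. Given $\alpha\in(0,1]$ and $C\ge1$, let*
$$m=\Big\lceil\sqrt{L/\alpha}\,\log_2(12CL^2/\alpha^2)\Big\rceil,\qquad N\ge\max\{137\cdot49^m\iota,\ 4B^2\alpha^{-2}\log A\}.$$
*With probability at least $1-\delta$, Algorithm 1 with degree-$m$ tests satisfies*
$$J^\pi-J^{\pi_{\rm out}}\le3\alpha+2\varepsilon_\pi$$
*for every policy with $C_\pi\le C$. For the smallest such $N$, the sample size and running time are $\mathrm{poly}(d,A,\log(1/\delta))\cdot(CL/\alpha)^{O(\sqrt{L/\alpha})}$.*

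Under LPN, the dependence on $L/\alpha$ cannot be made polynomial.

**Theorem 5.4 (No fully polynomial algorithm).** *For each $n$ there is a family of MDPs satisfying Assumption 3.1, with i.i.d. data, $d,A=O(n^2)$, $B=O(1)$ and $L=O(n)$. Each has a closed optimal policy $\pi^*$, not necessarily softmax, with $C_{\pi^*}=O(n^2)$. Suppose a time-$t$ learner, with $t\le2^{n/3}$, has expected suboptimality at most $1/(384n^2)$ on all of them. Then LPN can be broken in time $t\cdot\mathrm{poly}(n)$.*

By Theorem 5.1(iii), polynomially many samples suffice on this family. If LPN requires time $2^{n^{\Omega(1)}}$, then learning on it requires time $\exp((L/\alpha)^{\Omega(1)})$. In that case Theorem 5.3 has the right form, up to the power of $L/\alpha$.

### 5.1 Comparison with prior work

Theorem 5.1(ii) adapts a known argument to the average reward setting. Maximizing a pessimistic value over policies is due to Jiang and Huang [2020] and Xie et al. [2021]. Amortila et al. [2026] explain how closedness of the evaluated policy leads to the feature coverage ratio. We include this part to certify that our hard instances are statistically easy.

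Xie et al. measure closedness only on the data distribution, whereas Powell et al. use the sup norm. Theorem 5.2(b) shows that this difference decides tractability. On our instances every Bellman target is exactly linear on the data, so every Bellman regression is easy. Policy optimization is nevertheless hard.

Critics built from test functions appear in Feng et al. [2019] and Zanette and Wainwright [2022]. Zhu et al. [2023] combine such a critic with a no-regret actor, assuming that the tests contain the comparator's density ratio. Theorems 5.1(iii) and 5.3 need no model of this ratio and no policy class containing the comparator. Our use of Chebyshev polynomials inside a kernel follows work on reliable learning [Goel et al., 2017].

## 6 Analysis

Stationarity of $\nu^\pi$ gives, for all $\pi$, $w$ and $J$,
$$J-J^\pi=\mathbb E_{\nu^\pi}[\Delta^\pi_{w,J}]. \tag{2}$$
Steps 1 to 3 give the upper bounds. Step 4 introduces the lower bounds.

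**Step 1: Pessimism.**

**Lemma 6.1.** *Fix one of the three test classes. With probability at least $1-\delta$, the following holds for all $g\in\mathcal G$, $\pi\in\Pi$, $\|w\|\le B$ and $J\in[0,1]$. The average $\frac1N\sum_ig(\phi_i)\hat\Delta_i$ is within $\beta$ of*

- *$\frac1N\sum_ig(\phi_i)\Delta^\pi_{w,J}(s_i,a_i)$, for linear tests;*
- *$\mathbb E_\mu[g(\phi)\Delta^\pi_{w,J}]$, for the other two classes with i.i.d. data.*

We work on this event. For $\pi\in\Pi$, the pair $(w^\pi,J^\pi)$ is then feasible in (1). The critic's value is therefore at most $J^\pi$.

Let $\bar w$, $\bar J$ and $\bar\Delta$ be the averages of $w_k$, $J_k$ and $\Delta^{\pi_k}_{w_k,J_k}$. Then $J^{\pi_{\rm out}}\ge\bar J$, so by (2),
$$J^\pi-J^{\pi_{\rm out}}\le-\mathbb E_{\nu^\pi}[\Delta^\pi_{\bar w,\bar J}]. \tag{3}$$

Exponential weights with gains in $[-B,B]$ has regret at most $(\log A)/\eta+\eta NB^2/2$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hence $\frac1N\sum_k[q_{w_k}(s,\pi)-q_{w_k}(s,\pi_k)]\le\rho$ for every $s$ and $\pi$. Averaging over next states gives the pointwise inequality
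$$\bar\Delta\le\Delta^\pi_{\bar w,\bar J}+\rho. \tag{4}$$

**Step 2: Linear tests.**

**Lemma 6.2.** *Suppose $(w,J)$ is feasible in (1) for $\pi'\in\Pi$ with linear tests, and $\pi''$ is within $3/N$ of $\pi'$. Then, for every $\pi$,*
$$\big|\mathbb E_{\nu^\pi}[\Delta^{\pi''}_{w,J}]\big|\le26L\hat C_\pi\sqrt{\iota/N}+(\hat C_\pi+1)\varepsilon_{\pi''}.$$

Theorem 5.1(i) follows from (3), (4), and this lemma with $\pi'=\pi''=\pi_k$.

For (ii), we use that $\pi_\theta$ and $\pi_{\theta'}$ are at distance at most $2\|\theta-\theta'\|$ [Powell et al., 2025, Lemma D.1]. Some policy $\pi'$ of the net is thus within $3/N$ of $\pi$. Its critic solution $(w,J)$ satisfies $J\le J^{\pi_{\rm out}}$. Now apply (2) and the lemma with $\pi''=\pi$.

**Step 3: Nonnegative tests.** The residual $\bar\Delta$ need not be linear. However, closedness of the comparator gives it an affine upper bound. Choose $\|v\|\le L$ with $\|\Delta^\pi_{\bar w,\bar J}-q_v\|_\infty\le\varepsilon_\pi$, and put
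$$X=q_v+\varepsilon_\pi+\rho .$$
By (4), $\bar\Delta\le X$. Feasibility and Lemma 6.1 then give
$$\mathbb E_\mu[g(\phi)X]\ge\mathbb E_\mu[g(\phi)\bar\Delta]\ge-2\beta\qquad\text{for all }g\in\mathcal G\text{ with }g(\phi)\ge0. \tag{5}$$
By (3),
$$J^\pi-J^{\pi_{\rm out}}\le-\mathbb E_{\nu^\pi}[X]+2\varepsilon_\pi+\rho. \tag{6}$$

The halfspace test $\mathbf 1\{X<0\}$ in (5) yields $\mathbb E_\mu[\max(-X,0)]\le2\beta$. Thus $-\mathbb E_{\nu^\pi}[X]\le2C_\pi\beta$, which proves Theorem 5.1(iii). Appendix B proves Theorem 5.3 by replacing this indicator with a polynomial.

**Step 4: Hiding the closed policy.** Both lower bounds have an unknown sign $u$ and two feature coordinates $(x,y)$ of total value proportional to $x+uy$. For $\sigma\in\{\pm1\}$ let
$$\psi_\sigma=(-1,\sigma).$$
This vector has value $0$ if $\sigma=u$, and value $-2$ otherwise.

A state of *type* $\sigma$ offers a choice between $(0,0)$ and $\psi_\sigma$. At states of type $u$ the choice affects no value, so realizability does not restrict the transitions into them. We use these transitions to pass an encrypted instruction. An optimal policy that decrypts it makes the expected next feature exactly linear.

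States of type $-u$ are decoys. Identifying $u$ requires telling the two types apart, and the next lemma turns this into an attack on LPN.

**Lemma 6.3.** *Suppose a simulator receives $u$ and an oracle, and produces a dataset and a test state $s$. Let $a$ be the action at $s$ of the policy learned from this dataset. Let $f(s,a)\in[-1,1]$ be efficiently computable. Assume that*

1. *with the uniform oracle, the law of the simulator's output does not depend on $u$;*
2. *with $\mathrm{LPN}_k$ for uniform $k$, we have $\mathbb E[uf(s,a)]\ge1/2-o(1)$ for both signs $u$.*

*Then the simulator and the learner together break LPN.*

*Proof.* Draw $u$ uniformly, run both algorithms, and accept with probability $(1+uf(s,a))/2$. The acceptance probability is $1/2$ for the uniform oracle and at least $3/4-o(1)$ for $\mathrm{LPN}_k$. ∎

## 7 Conclusion

With linear q-functions for all policies, closedness of the comparator suffices statistically, under the coverage conditions of Theorem 5.1. Under LPN, it does not suffice computationally. The obstruction appears at constant accuracy for feature coverage. For concentrability, it appears only as $L/\alpha$ grows.

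Our lower bounds are conditional, and their closed policies break ties using secret information. We do not know whether hardness persists when the closed policy breaks ties uniformly. The optimal power of $L/\alpha$ in the exponent of Theorem 5.3 also remains open.

## A Further Discussion of Definition 3.2

Powell et al. measure closedness by $\sup_{\pi,f,|\lambda|\le1}\inf_g\|g+\lambda-T^\pi f\|_\infty$, with $f$ and $g$ in the same ball of linear functions. Read literally, this quantity is always at least one.

To see this, take $\lambda=-1$ and let $f$ maximize $\min_{s,a}f(s,a)$ over the ball. Rewards are nonnegative, so $T^\pi f\ge\min f\ge\min g$ for every $g$ in the ball. At a minimizer of $g$, we get $g-1-T^\pi f\le-1$.

Allowing a larger radius for the fitted function removes the problem. Theorem 5.1(i) shows that their guarantee survives this change.

## B Proofs of Key Lemmas and Theorem 5.3

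*Proof of Lemma 6.1.* Cover $w$, $J$ and $\theta$ at resolutions $B/N$, $1/N$ and $1/N$. The product net has at most $(3N)^d(N+1)(3N^2)^d\le\delta e^{3\iota}$ points.

Moving to the net changes each true or sampled residual by at most $5B/N$. Linear tests satisfy $\frac1N\sum_ig(\phi_i)^2\le1$, and the other tests satisfy $|g|\le1$. Discretization therefore costs at most $10B/N$. It remains to bound the deviation at a fixed net point by $25B\sqrt{\iota/N}$, with failure probability $e^{-3\iota}$.

For linear tests, the variables $\zeta_i=\hat\Delta_i-\Delta^\pi_{w,J}(s_i,a_i)$ are $B$-subgaussian martingale differences. Theorem 1 of Abbasi-Yadkori et al. [2011] gives, with probability at least $1-e^{-3\iota}$,
$$\Big\|\sum_i\phi_i\zeta_i\Big\|^2_{(N\hat\Lambda_N)^{-1}}\le B^2\big(\log\det(N\hat\Lambda_N)+6\iota\big)\le7B^2\iota .$$
The deviation is thus at most $B\sqrt{7\iota/N}$.

For the other classes, note that $|\hat\Delta_i|\le3B$. For halfspaces, symmetrization with the lemmas of Sauer and Massart bounds the expected supremum of the deviation by
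$$6B\sqrt{2\log(2(N+1)^{d+1})/N}\le15B\sqrt{\iota/N}.$$
For degree-$m$ tests, the supremum is the norm of a centered average of i.i.d. tensors of norm at most $3B$. Its expectation is at most $3B/\sqrt N$.

In both cases, one sample changes the supremum by at most $6B/N$. McDiarmid's inequality adds at most $B\sqrt{54\iota/N}$. ∎

*Proof of Lemma 6.2.* Choose $\|v\|\le L$ with $\|\Delta^{\pi''}_{w,J}-q_v\|_\infty\le\varepsilon_{\pi''}$. Then $\|\Delta^{\pi'}_{w,J}-q_v\|_\infty\le\varepsilon_{\pi''}+3B/N$.

If $v\ne0$, take the test $g(x)=x^\top v/\|v\|_{\hat\Lambda_N}$. Since $\|v\|_{\hat\Lambda_N}\ge\|v\|/\sqrt N$, feasibility and Lemma 6.1 give
$$\|v\|_{\hat\Lambda_N}\le\frac1N\sum_ig(\phi_i)\phi_i^\top v+\frac L{\sqrt N}\le2\beta+\frac{3B}N+\varepsilon_{\pi''}+\frac L{\sqrt N}\le26L\sqrt{\frac\iota N}+\varepsilon_{\pi''}.$$
Finally, $|\mathbb E_{\nu^\pi}[\Delta^{\pi''}_{w,J}]|\le\hat C_\pi\|v\|_{\hat\Lambda_N}+\varepsilon_{\pi''}$ by Cauchy–Schwarz. ∎

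*Proof of Theorem 5.3.* The conditions on $N$ give $\rho\le\alpha$ and $7^m\beta\le L$. Let $X=q_v+c$ be as in Step 3, with $c=\varepsilon_\pi+\rho$. If $c>1$, the claim is trivial. Otherwise $-L\le X\le2L$.

Let $\mathsf T_m(t)=2^{m-1}\prod_j(t-t_j)$ be the Chebyshev polynomial, whose roots lie in $[-1,1]$. Define
$$g=1+\mathsf T_m(1-X/L).$$
Each factor $1-X/L-t_j$ is the inner product of $(1,\phi)/\sqrt2$ with a vector of norm at most $\sqrt2\cdot\sqrt{2^2+1}=\sqrt{10}$. The constant function $1$ is represented by a tensor of norm $2^{m/2}$. Hence $g$ is represented by a tensor of norm at most $2^{m/2}+2^{m-1}10^{m/2}\le7^m$. So $g/7^m$ is a degree-$m$ test.

Where $X\ge0$ we have $0\le g\le2$, and where $X<0$ we have $g\ge2$. For $t\in[0,1]$,
$$\mathsf T_m(1+t)\ge\tfrac12(1+\sqrt t)^m\ge\tfrac12\,2^{m\sqrt t}.$$
As $\mathsf T_m$ is increasing on $[1,\infty)$, our choice of $m$ gives $g\ge6CL^2/\alpha^2$ wherever $X\le-\alpha$. Applying (5),
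$$-2L\le-2\cdot7^m\beta\le\mathbb E_\mu[gX]\le4L-\frac{6CL^2}{\alpha}\,\mu(X\le-\alpha).$$
Thus $\mu(X\le-\alpha)\le\alpha/(CL)$, and so $\nu^\pi(X\le-\alpha)\le\alpha/L$. It follows that $\mathbb E_{\nu^\pi}[X]\ge-2\alpha$, and (6) gives the bound.

The algorithm solves $N$ convex quadratic programs of size polynomial in $N$ and $d$, which gives the running time. ∎

## C Proof of Theorem 5.2

### C.1 The MDPs

An instance is indexed by $u\in\{\pm1\}$ and a key $k\in\{0,1\}^n$ with at least three ones. The states form three layers, which are visited cyclically. Layer 1 is a single root $s_0$, so the MDP is unichain.

The features consist of layer indicators $h_1,h_2,h_3$, scalars $x,y,p,e$, and a *key block* in $\mathbb R^{n+1}$. Unspecified coordinates are zero. We omit the final division by $3$ that ensures $\|\phi\|\le1$. The reward is always
$$r=\tfrac12+\tfrac x4 .$$

**Layer 3** has two states, with $x=\pm1$. All actions lead to $s_0$.

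**Layer 2** has two kinds of states.

- A *leaf* $(a,b)$, for integers $|a|\le2$ and $|b|\le1$, has $(x,y)=(a,b)$ under all actions.
- A *lock* $(\sigma,z)$, with $z\in\{0,1\}^n$, has actions $j=0,\dots,n$. Action $j$ has $(x,y)=(j\bmod2)\,\psi_\sigma$ and key block $(jz,j^2)/n^2$.

From any layer-2 pair, the next state has $x=\pm1$ with probability $(1\pm uy)/2$.

**The root** has the nine actions below, with $\tau\in\{\pm1\}$. Any further actions copy the null action. All probability not listed goes to leaf $(0,0)$.

| Action | $(p,\ y,\ e)$ | Transitions |
|---|---|---|
| null | $(0,0,0)$ | |
| $\mathrm{probe}_1(\tau)$ | $(1,\tau\varepsilon,0)$ | locks; leaf $(0,\tau)$ w.p. $\varepsilon$ |
| $\mathrm{probe}_2(\tau)$ | $(1,0,\tau\varepsilon)$ | locks |
| $\mathrm{bet}_1(\tau)$ | $(0,\tau C\varepsilon,0)$ | leaf $(\tau u,0)$ w.p. $C\varepsilon$ |
| $\mathrm{bet}_2(\tau)$ | $(0,\tau C\varepsilon,\tau C\varepsilon)$ | leaf $(2\tau u,-\tau)$ w.p. $C\varepsilon$ |

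Here "locks" means that each of the two lock types is entered with probability $4\varepsilon$. For type $-u$, the string $z$ is uniform. For type $u$, it has density
$$1+\tfrac{\tau u}2\chi_k(z) \tag{7}$$
with respect to the uniform distribution.

### C.2 Realizability

Fix any stationary $\pi$. Let $o_\pi$ be the probability that it plays an odd action at $(-u,z)$ for uniform $z$. Let $G(s,a)$ be the expected sum of $x$ from $(s,a)$ to the end of the cycle.

In layers 2 and 3, $G=x+uy$. This vanishes at every action of a lock of type $u$. At a lock of type $-u$, it is $-2$ for odd actions and $0$ for even ones. Checking the five rows of the table shows that everywhere
$$G=x+uy-8\varepsilon o_\pi\,p .$$
The Bellman equation is therefore solved by
$$J^\pi=\tfrac12+\tfrac1{12}G(s_0,\pi),\qquad q^\pi=\tfrac14G-(J^\pi-\tfrac12)(3h_1+2h_2+h_3).$$
Assumption 3.1 holds with $B=2$.

The optimal average reward is $\frac12+C\varepsilon/12$. It is attained by any policy that plays $\mathrm{bet}_1(u)$ or $\mathrm{bet}_2(u)$. With $f(s_0,a)=y(s_0,a)/(C\varepsilon)\in[-1,1]$, every policy satisfies
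$$J^\pi\le\tfrac12+\tfrac{C\varepsilon}{12}\,u\,f(s_0,\pi). \tag{8}$$

### C.3 Closedness

For $i=1,2$, let $\pi_i^*$ be uniform over the maximizers of the linear score
$$x+uy-p+(-1)^iue+\big(2j\,k\cdot z-j^2\big).$$
The last term is a linear function of the key block and is present only at locks. It equals $(k\cdot z)^2-(j-k\cdot z)^2$.

Hence $\pi_i^*$ plays $\mathrm{bet}_i(u)$ at the root and is optimal. It plays $j=k\cdot z$ at locks of type $u$, and an even action at locks of type $-u$.

Every non-maximizing action scores at least $\varepsilon$ below the maximum, and the score's parameter has norm $O(n^3)$. Scaling this parameter to norm $N$ gives a softmax policy within $2Ae^{-\Omega(N\varepsilon/n^3)}$ of $\pi_i^*$. This is at most $1/N$ for $N\ge\mathrm{poly}(n/\varepsilon)$.

Under (7), $k\cdot z$ is odd with probability $\frac12-\frac{\tau u}4$. After a probe, the locks therefore contribute
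$$4\varepsilon\big(\tfrac12-\tfrac{\tau u}4\big)\psi_u=2\varepsilon\psi_u+\tau\varepsilon\,(u,-1)$$
to the expected next $(x,y)$ under $\pi_i^*$. Checking each layer and each row of the table, we obtain for *every* pair
$$\mathbb E\big[(x,y)(s',\pi_i^*)\mid s,a\big]=2\varepsilon p\,\psi_u+y\,(u,0)+e\,(u,-1).$$

At a lock of type $u$, the key block selected by $\pi_i^*$ is a polynomial of degree two in $z$. It is orthogonal to $\chi_k$, because $k$ has at least three ones. Its mean thus does not depend on $\tau$, and the expected next key block is $p$ times a fixed vector.

The displays above concern transitions out of layers 1 and 2. A transition out of layer 3 adds the term $h_3\,\phi(s_0,\pi^*_i)$, and the layer indicators shift deterministically. Altogether,
$$\mathbb E[\phi(s',\pi_i^*)\mid s,a]=M\phi(s,a)$$
for a matrix $M$ of norm $O(1)$. The reward and the constant function are also linear. So $\pi_i^*$ is closed for an absolute constant $L$.

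Now take any $\pi$, and replace $\phi(s_0,\pi_i^*)$ by $\phi(s_0,\pi)$ in $M$. The resulting linear prediction of $\Delta^\pi_{w,J}$ is exact except at the probes. There it is off by at most $8\varepsilon\cdot2B=32\varepsilon$.

This error depends only on $\tau$, so it equals $c_0+c_1\tau$ with $|c_0|,|c_1|\le32\varepsilon$. The linear function $c_0p+c_1(y+e)/\varepsilon$ has a parameter of norm $O(1)$ and matches the error at the probes. It vanishes on all other pairs in the data sources below. This proves (b).

### C.4 Data and coverage

Source 1 picks one of the following three options uniformly.

- A uniform choice among the null action and the four probes.
- A uniform choice among leaf $(0,0)$ and the two layer-3 states, with action $0$.
- A uniformly random lock, with action $2$.

Suppose $\mathbb E_\mu[q_v^2]\le1$. The first two options give
$$v_{h_1},\ v_{h_2},\ v_{h_3},\ v_x,\ v_p,\ \varepsilon v_e,\ \varepsilon v_y=O(1). \tag{9}$$
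Write the key block of $v$ as $(v',v'')$. The third option gives $\mathbb E_z(2z^\top v'+4v'')^2=O(n^4)$. The variance of this expression shows that $\|v'\|=O(n^2)$, and its mean then shows that $v''=O(n^3)$. So $\|v\|=O(n^3/\varepsilon)$, which is the eigenvalue bound.

With probability $1-O(e^{-\Omega(N)})$, each pair in the first two options makes up a constant fraction of the data. Then (9) also holds whenever $\|v\|_{\hat\Lambda_N}\le1$. Every pair visited by $\pi_1^*$ has $|y|\le C\varepsilon$, $e=0$, and a zero key block. So $|q_v|=O(C)$ on these pairs, and $\hat C_{\pi_1^*}=O(C)$.

Source 2 starts at $s_0$. At the root it chooses uniformly among null and $\mathrm{probe}_2(\pm1)$, and elsewhere it plays action $0$. Its cycles are i.i.d., so the same argument gives all the bounds in (9) except the one on $v_y$.

Over a cycle of $\pi_2^*$, the coordinate $y$ equals $uC\varepsilon$ at the root and has mean $-uC\varepsilon$ in layer 2. Its stationary mean is therefore zero. Also, $|e|\le C\varepsilon$ and the key block is zero. Hence $\hat C_{\pi_2^*}=O(C)$, which completes (a).

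### C.5 The reduction

Neither source plays a bet, or a layer-2 pair with $y\ne0$. The data therefore depend on $(u,k)$ only through (7).

The density (7) is exactly the law of $z$ under $\mathrm{LPN}_k$, conditioned on $b=\tau u$. The simulator samples from it by rejection, keeping the $n$-th draw if all $n$ draws fail. Over $t$ samples, this costs total variation at most $t2^{-n}$. With the uniform oracle, all strings $z$ are uniform, so the simulated data do not depend on $u$.

Take $s_0$ as the test state. By (8), expected suboptimality at most $C\varepsilon/24$ forces $\mathbb E[uf]\ge1/2$. A uniform key has at least three ones with probability $1-o(1)$. Lemma 6.3 finishes the proof. ∎

## D Proof of Theorem 5.4

### D.1 The MDPs

An instance is indexed by a sign $u$, a key $k\in\{0,1\}^n$, a set $H\subset\{0,1\}^n$ of size $2^{n-1}$, and a function $F:\{0,1\}^n\to\{0,1\}$. Put
$$\lambda=\frac1{4n^2},\qquad \ell=2n(n+2).$$

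Let $j_0$ be a most likely even value of $k\cdot z$ for uniform $z$, and let $D(z)=(k\cdot z-j_0)^2$. Then $D\le n^2$, and $D(z)\ge1$ whenever $\chi_k(z)=-1$. The even values have total probability at least $1/2$, so $\Pr(D=0)\ge1/(n+2)$.

Call $(z,\zeta)\in\{0,1\}^{2n}$ *good* if $D(z)=0$ and $\zeta\in H$. Let $P_0$ be uniform on the lists of $\ell$ such pairs that contain a good one. A uniform list contains no good pair with probability at most $e^{-n}$.

There are two layers. The features consist of layer indicators $h_1,h_2$, scalars $x,y,p_+,p_-$, and two blocks $Z_\pm\in\mathbb R^{(n+1)^2}$. We again omit a constant normalization. The reward is
$$r=\tfrac12+\tfrac1{12}(x+uy).$$

**Layer 2** consists of the leaves named below and of *sealed states* $(\sigma,\xi,c')$, with $\xi\in\{0,1\}^n$ and $c'\in\{0,1\}$. At a sealed state, one designated action has $(x,y)=\psi_\sigma$. All other actions, including a fixed default action, have $(x,y)=(0,0)$. Every layer-2 pair leads to $P_0$, so the MDP is unichain.

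**Layer 1** consists of the lists. An action chooses a sign $\sigma$ and an entry $(z,\zeta)$ of the list. It has $p_\sigma=1$ and $Z_\sigma=(1,z)^{\otimes2}/(n+1)$. Its next state is

- the sealed state $(\sigma,\xi,F(\xi)\oplus c)$ with $\xi$ uniform, with probability $1/2$;
- the leaf with $(x,y)=(\frac12,0)+\omega\psi_\sigma$, with probability $\lambda$;
- the leaf $(0,0)$ otherwise.

The variables $\omega$ and $c$ are drawn as follows.

If $\sigma=-u$, then $c=0$. A fair coin sets $\omega=0$ or $\omega=1-2b$, where $b$ is a uniform sign.

If $\sigma=u$, then $\omega=0$ when $\zeta\in H$. When $\zeta\notin H$, we set $\omega=1-2b$, where the sign $b$ equals $\chi_k(z)$ with probability $3/4$. Let $\bar\omega=\mathbf 1\{\zeta\notin H\}(1-\chi_k(z))$ be the mean of $\omega$. The bit $c$ satisfies
$$\Pr(c=1)=2\lambda\big(2D(z)-\bar\omega\big).$$
This lies in $[0,1]$ by the properties of $D$.

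### D.2 Realizability, closedness and coverage

Fix $\pi$. Let $G(s,a)$ be the expected value of $x+uy$ at the layer-2 pair of the current cycle. Let $o_\pi$ be the probability that $\pi$ plays the designated action at $(-u,\xi,F(\xi))$ for uniform $\xi$. The vector $\psi_u$ has value zero, and $\mathbb E\omega=1/2$ when $\sigma=-u$. Hence
$$G=x+uy+\tfrac\lambda2\,p_u-\big(\tfrac\lambda2+o_\pi\big)p_{-u}.$$
The Bellman equation is solved by
$$J^\pi=\tfrac12+\tfrac1{24}\mathbb E_{s\sim P_0}G(s,\pi),\qquad q^\pi=\tfrac1{12}G-(J^\pi-\tfrac12)(2h_1+h_2).$$
So Assumption 3.1 holds with $B=O(1)$. Let $f(s,a)$ be the sign chosen by action $a$. Then
$$J^\pi\le\tfrac12+\tfrac\lambda{48}\,u\,\mathbb E_{s\sim P_0}f(s,\pi), \tag{10}$$
and every policy that always chooses $\sigma=u$ is optimal.

Let $\pi^*$ choose $\sigma=u$, together with a good entry whenever one exists. At $(u,\xi,c')$ it plays the designated action exactly when $c'\ne F(\xi)$. In all other layer-2 cases it plays the default action.

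After *any* layer-1 action with sign $u$, the expected next $(x,y)$ under $\pi^*$ is
$$\lambda(\tfrac12,0)+\big(\lambda\bar\omega+\tfrac12\Pr(c=1)\big)\psi_u=\lambda(\tfrac12,0)+2\lambda D(z)\,\psi_u .$$
We have $D(z)=\langle(-j_0,k)^{\otimes2},(1,z)^{\otimes2}\rangle$. The expression above is therefore linear in $(p_u,Z_u)$, with coefficients of norm $O(n)$. After an action with sign $-u$, the expected next feature is a constant vector. The same holds after any layer-2 pair. So $\pi^*$ is closed, with $L=O(n)$.

The distribution $\mu$ is an equal mixture of two parts.

- The first part draws $s\sim P_0$ and one of the $2\ell$ actions uniformly.
- The second part plays the default action at a uniform choice among leaf $(0,0)$, leaf $(\frac12,0)$, and the two states $(\pm1,\xi,F(\xi))$, with $\xi$ uniform.

A good entry has $\omega=c=0$. In layer 2, the policy $\pi^*$ therefore visits only these two leaves and the states $(u,\xi,F(\xi))$. Hence $C_{\pi^*}\le2\ell$.

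### D.3 The reduction

Draw $H$ and $F$ uniformly. All pairs in the support of $\mu$ have $y=0$, so the observed rewards do not depend on $u$.

The simulator uses uniform lists in place of $P_0$, including for the test state. It gives every sealed state a fresh uniform $(\xi,c')$. It decides between $\omega=0$ and $\omega=1-2b$ by a fair coin. If a sampled layer-1 action has sign $u$, it takes the selected entry's $z$ and the sign $b$ from the oracle. Otherwise it draws them uniformly.

With the uniform oracle, the output does not depend on $u$. With $\mathrm{LPN}_k$, it differs from the true distribution in three ways.

- Replacing $P_0$ by the uniform distribution costs total variation $O(te^{-n})$.
- Except with probability $O(t^22^{-n})$, the strings $\xi$ are distinct, and so are the selected strings $\zeta$. The bits $F(\xi)$ are then independent and uniform.
- For distinct strings $\zeta$, the bits $\mathbf 1\{\zeta\in H\}$ are within $O(t^22^{-n})$ of independent fair coins.

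The total is $o(1)$ for $t\le2^{n/3}$. By (10), expected suboptimality at most $\lambda/96=1/(384n^2)$ forces $\mathbb E[uf]\ge1/2$ under the true distribution. Lemma 6.3 finishes the proof. ∎
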